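# Simultaneous Inference in Small Areas with Nearly Exponential Coverage Accuracy under Poisson and Logit Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized linear mixed models are a standard tool for predicting counts and rates in $D$ small areas. For simultaneous intervals, existing theory asserts only that the coverage tends to the nominal level. We construct randomized simultaneous intervals whose coverage error is at most $C\exp(-cD/\log^2D)$. The bound holds for independent areas and a correctly specified model with a compact parameter set of fixed dimension, under an analyticity and an identifiability condition. We verify both for the Poisson-gamma, Poisson-lognormal and unit-level logit models, under design conditions that allow bounded area sizes. In a logit model, the order $D/\log^2D$ is optimal among procedures whose upper limits leave a conditional tail probability of order at least $1/D$ under some parameter value. We also show that the usual bootstrap of the studentized maximum can be inconsistent when the random effects are not normal. Under our conditions, another standardization repairs it with error $O(\log D/\sqrt D)$.

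## 1 Introduction

Generalized linear mixed models (GLMM) let small areas borrow strength from each other when the outcomes are counts or binary. The resulting predictions are mapped, ranked and compared, which calls for simultaneous confidence intervals (SCI). Reluga, Lombardía and Sperlich (2019b), henceforth RLS, obtain SCI by bootstrapping the maximum of the studentized errors of empirical best predictors (EBP). Their main result, Proposition 3 with Corollary 1, states that this bootstrap is consistent and that the coverage error is $o(1)$. Its proof takes the conditional law of each prediction error to be normal. That law is not normal for Poisson or binary data, and a maximum over $D$ areas depends on its far tails.

We introduce a calibration that reduces the coverage error to $C\exp(-cD/\log^2D)$, uniformly in the parameter (Proposition 4 and Corollary 1). It uses sample splitting and a randomized critical value. It applies to the studentized errors of RLS and to any other continuous standardization. We need independent areas, a correctly specified model on a compact parameter set, an analytic complete-data likelihood with an exponential moment, and identifiability. We need no pivot, no normal approximation and no growth of the area sizes.

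Three further findings accompany this result. First, in a logit model the order $D/\log^2D$ cannot be improved by any procedure that obeys a bound on its upper limits (Proposition 5). Second, the bootstrap of RLS is inconsistent in a regular logit model with non-normal random effects (Proposition 2). With errors standardized by their conditional distribution functions, it is consistent at rate $\log D/\sqrt D$ (Proposition 3). Third, in the three models of RLS this standardization gives asymptotically shortest intervals in all but a vanishing fraction of areas, in the sense of Proposition 6.

Much of the literature on accuracy concerns a single interval, where calibration (Beran, 1990) gives errors of polynomial order. Hall and Maiti (2006), Chatterjee et al. (2008), Ghosh and Maiti (2008) and Chen et al. (2024) obtain such rates for small areas. Ning et al. (2024) show that prediction errors under GLMM need not be normal even for large clusters. For joint statements under linear mixed models, Ganesh (2009) gives credible intervals and Kramlinger et al. (2018) confidence ellipsoids. Reluga et al. (2019a) and Reluga and Sperlich (2022) study the consistency of the max-type bootstrap in linear models, and the former note the lack of higher-order results for it. Wang et al. (2026) extend consistency to factor analytic models. To our knowledge, no rate has been proved for SCI covering all areas under GLMM.

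Several of our ingredients are known. Standardization by a distribution function is due to Beran (1988), and randomized intervals go back to Stevens (1950). Expanding a functional around a pilot and estimating its powers from independent blocks is an established method of bias reduction (Nemirovski, 2000; Koltchinskii and Li, 2023; see also Chang and Kuchibhotla, 2026). Using the estimate as the bias of a coin recalls Nacu and Peres (2005). The new difficulty is that the calibrating areas must themselves be covered. We handle it by removing the bias *conditionally on the unobserved event that they are covered*.

Section 2 describes the models. Section 3 develops the intervals and tests, and Section 4 treats optimality. Section 5 concludes. Regularity conditions and proofs are in the Appendix.

## 2 Best Prediction for Generalized Linear Mixed Models

Area $d\in[D]=\{1,\dots,D\}$ has observations $y_d$ and an unobserved real mixed parameter $\zeta_d$. The pairs $(y_d,\zeta_d)$ are independent, and their laws may differ. The parameter $\theta$ lies in a box $\Theta\subset\mathbb R^k$, that is, a product of nondegenerate compact intervals. We split the areas into $A=\{d\le D/2\}$ and $B=[D]\setminus A$.

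Throughout, $D\ge3$, $L=\log D$, and $|\cdot|$ is the maximum norm. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$, on $\alpha\in(0,1)$ and on the constant $K$ of Appendix A.1, or on the fixed quantities defining an example. For possibly randomized SCI $\mathcal I=\prod_d\mathcal I_d$, the coverage error is
$$\mathrm{Err}(\mathcal I)=\sup_{\theta\in\Theta}\big|P_\theta(\zeta_d\in\mathcal I_d\ \ \forall d\in[D])-(1-\alpha)\big|.$$

### 2.1 Estimation and roots

Let $\hat\theta$ maximize the likelihood of $y=(y_1,\dots,y_D)$ over $\Theta$. The best predictor is $\tilde\zeta_d(\theta)=E_\theta(\zeta_d\mid y_d)$, its mean squared error is $g_{1d}(\theta)$, and the EBP is $\tilde\zeta_d(\hat\theta)$. Let $F_{d,\theta}(\cdot\mid y_d)$ be the conditional distribution function of $\zeta_d$.

A *root* is a measurable real function $R_d(s)=R_d(y_d,\zeta_d;s)$, $s\in\Theta$, whose level sets in $\zeta_d$ are Lebesgue null. Our two examples are the *studentized root* of RLS and the *probability root*,
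$$R^S_d(s)=\frac{|\tilde\zeta_d(s)-\zeta_d|}{\sqrt{g_{1d}(s)}},\qquad R^U_d(s)=|2F_{d,s}(\zeta_d\mid y_d)-1|.$$
The first gives intervals $\tilde\zeta_d(s)\pm q\sqrt{g_{1d}(s)}$, and the second gives equal-tailed conditional intervals. If the conditional law of $\zeta_d$ is normal with variance $g_{1d}$, then $R^U_d=2\Phi(R^S_d)-1$ and the two are equivalent.

### 2.2 Three examples and their properties

In each example the regression coefficients and $\delta>0$ range over a fixed box. The area covariates $x_d$ are bounded and include an intercept, and $u_d\sim N(0,1)$.

**Poisson-gamma area-level model.** Here $y_d\mid\zeta_d\sim\mathrm{Poiss}(\nu_d\zeta_d)$ with known $\nu_d>0$, and $\zeta_d\exp(-x_d^t\beta)\sim\mathrm{Gamma}(\delta,\delta)$.

**Poisson-lognormal area-level model.** Again $y_d\mid\zeta_d\sim\mathrm{Poiss}(\nu_d\zeta_d)$, now with $\log\zeta_d=x_d^t\beta+\delta u_d$.

**Logit unit-level model.** Given $\eta_d=x_d^t\beta+\delta u_d$, the $y_{dj}$, $j\le n_d$, are independent Bernoulli variables with logits $\eta_d+w_{dj}^t\beta_1$. The unit covariates take values in a fixed finite set of classes $\{w_1=0,w_2,\dots\}$ that spans the space of $\beta_1$. The target is $\zeta_d=\sum_l\pi_{dl}\,\mathrm{logit}^{-1}(\eta_d+w_l^t\beta_1)$, with known population shares $\pi_{dl}$. We assume $n_d\le\bar n\le e^{\sqrt D}$ and put $\theta=(\beta,\delta,\sqrt{\bar n}\,\beta_1)$.

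Fix $c_*>0$. Call an area *informative* if $\nu_d\ge c_*$ or, in the logit model, if it has at least $\max(2,c_*\bar n)$ sampled units in every class.

**Proposition 1.** *Suppose that in each of $A$ and $B$, the sum of $x_dx_d^t$ over the informative areas has smallest eigenvalue at least $c_*D$. Then the three models satisfy Assumptions 1–2 of Appendix A.1, with $K$ independent of $D$, the $\nu_d$ and $\bar n$.*

## 3 Simultaneous Intervals and Multiple Testing

### 3.1 The max-type bootstrap

Let $S=\max_dR_d(\hat\theta)$ and $\mathcal T_\theta(w)=P_\theta(S\le w)$. The parametric bootstrap takes the $(1-\alpha)$-quantile $q^*$ of $\mathcal T_{\hat\theta}$ and reports $\mathcal I^*_d=\{\zeta_d:R_d(\hat\theta)\le q^*\}$. With the studentized root this is the procedure of RLS. Regularity of the likelihood does not make it consistent.

**Proposition 2.** *Let $y_d\mid\zeta_d\sim\mathrm{Bernoulli}(\zeta_d)$, where $\mathrm{logit}\,\zeta_d-\beta$ has density $\{2\pi\cosh(u/2)\}^{-1}$. Let $\Theta=\{\beta:1/5\le\mathrm{logit}^{-1}(\beta/2)\le2/5\}$. Assumptions 1–2 hold and the log-likelihood is concave. Yet for the studentized root, an interior $\beta$ and $\alpha<1/2$, the coverage of $\mathcal I^*$ tends to one, and*
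$$\sup_w|\mathcal T_\beta(w)-\mathcal T_{\hat\beta}(w)|\xrightarrow{d}2\Phi(|Z|/2)-1,\qquad Z\sim N(0,1).$$

In this example the random effect is not normal and its variance is known. We do not claim inconsistency in the models of Section 2.2. The probability root avoids the problem under our general conditions.

**Proposition 3.** *Under Assumptions 1–2, the probability root satisfies*
$$\sup_{\theta,\theta'\in\Theta}\sup_w|\mathcal T_\theta(w)-\mathcal T_{\theta'}(w)|\le\frac{CL}{\sqrt D},\qquad \sup_{\theta\in\Theta}E_\theta\big|P_\theta(\zeta\in\mathcal I^*\mid y)-(1-\alpha)\big|\le\frac{CL}{\sqrt D}.$$

### 3.2 Calibrated intervals

Let $\mathcal G$ be a maximal $D^{-1/2}$-separated subset of the interior of $\Theta$. With the envelope $W_{d,s}$ of Assumption 1, call area $d$ *$s$-regular* if $E_s(e^{W_{d,s}}\mid y_d)\le D^{k+4}$. This only screens out extreme observations. Put
$$\gamma_0=\sqrt{1-\alpha},\qquad \Delta=\tfrac12\min(\gamma_0,1-\gamma_0),\qquad\gamma_\pm=\gamma_0\pm\Delta .$$
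Given $\varepsilon\in(0,1]$ and an integer $N\ge1$, the calibrated SCI $\mathcal I^C$ is built as follows.

1. Compute the maximum likelihood estimate from $y_A=(y_d)_{d\in A}$ and round it to a nearest point $s\in\mathcal G$. From now on treat $s$ as a constant. Let $A_s$ be the set of $s$-regular areas in $A$. If it is empty, report the whole range in every area and stop.

2. Choose $q_0,q_+,q_-$ and $q_B$ so that the functions
$$h_i(z)=\prod_{d\in A_s}P_{s+z}\{R_d(s)\le q_i\mid y_d\},\qquad h_B(z)=\prod_{d\in B}P_{s+z}\{R_d(s)\le q_B\}$$
satisfy $h_i(0)=\gamma_i$ and $h_B(0)=\gamma_0$. These are bootstrap quantiles of maxima, computed without refitting.

3. Compute the estimate $\hat\varphi$, defined in (3) below, of
$$\varphi(z)=\frac{(1-\alpha)/h_B(z)-(1-\varepsilon)h_0(z)-\frac\varepsilon2\{h_+(z)+h_-(z)\}}{h_+(z)-h_-(z)}\tag{1}$$
at $z=\theta-s$. Let $\bar\varphi$ be its projection onto $[-\varepsilon/2,\varepsilon/2]$.

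4. Draw $\iota\in\{0,+,-\}$ with probabilities $1-\varepsilon$, $\varepsilon/2+\bar\varphi$ and $\varepsilon/2-\bar\varphi$. Report $\{\zeta_d:R_d(s)\le q_\iota\}$ for $d\in A_s$, $\{\zeta_d:R_d(s)\le q_B\}$ for $d\in B$, and the whole range for $d\in A\setminus A_s$.

If $\bar\varphi$ were equal to $\varphi(\theta-s)$, the coverage would be exact. The estimate matters only when all the events $\mathcal E_d=\{R_d(s)\le q_B\}$, $d\in B$, occur, so we make it nearly unbiased given these events.

For $d\in B$, let $\sigma_d$ be the score of $y_d$ at $s$. Let $\mu_d(z)=E_{s+z}(\sigma_d\mid\mathcal E_d)$, and let $J_d$ be the Jacobian of $\mu_d$ at zero. Form disjoint blocks $B_1,\dots,B_N\subset B$ of size $m=\lfloor|B|/N\rfloor$, balanced as in Appendix A.6. With $\bar J_j$ the average of $J_d$ over $B_j$, set
$$V_j=\frac{\bar J_j^{-1}}m\sum_{d\in B_j}\{\sigma_d-\mu_d(0)\},\qquad v_j(z)=\frac{\bar J_j^{-1}}m\sum_{d\in B_j}\{\mu_d(z)-\mu_d(0)\}.$$
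The functions $v_j$ differ between blocks, so we replace the Taylor series by repeated division. For $g$ analytic near zero let
$$g^{[i]}(z)=\frac{g(z_1,\dots,z_i,0,\dots,0)-g(z_1,\dots,z_{i-1},0,\dots,0)}{z_i}.$$
Let $M_j$ be the matrix with entries $(M_j)_{li}=v_{jl}^{[i]}$, and define $\Gamma_{jl}g=\sum_ig^{[i]}(M_j^{-1})_{il}$. Since $g(z)=g(0)+\sum_iz_ig^{[i]}(z)$ and $v_j(z)=M_j(z)z$,
$$g(z)=g(0)+\sum_{l=1}^kv_{jl}(z)\,(\Gamma_{jl}g)(z).\tag{2}$$
Averaging over the permutations $\pi$ of $[N]$, we define
$$\hat\varphi=\frac1{N!}\sum_\pi\sum_{n=1}^N\ \sum_{l_1,\dots,l_n=1}^k(\Gamma_{\pi(n)l_n}\cdots\Gamma_{\pi(1)l_1}\varphi)(0)\prod_{i=1}^nV_{\pi(i)l_i}.\tag{3}$$
For $N=1$ this is simply $\nabla\varphi(0)^tV_1$. The next proposition is our main result.

**Proposition 4.** *Under Assumptions 1–2 there is $c_0>0$, depending only on $k,K,\alpha$, such that for every root, every $\varepsilon\in(0,1]$ and every $1\le N\le c_0\varepsilon^2D/L^2$, the construction is well defined and*
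$$\mathrm{Err}(\mathcal I^C)\le\Big(\frac{CNL^2}{D}\Big)^{(N+1)/2}+C\exp\Big(-\frac{c\,\varepsilon^2D}{L^2}\Big).$$
*Moreover $P_\theta(A_s=A,\ \iota=0)\ge1-\varepsilon-C/D$. For the probability root,*
$$E_\theta\big|P_\theta(\zeta\in\mathcal I^C\mid y,\iota)-(1-\alpha)\big|\le\varepsilon+CL/\sqrt D .$$

We may decrease $c_0$ until $Cc_0\le e^{-2}$. The first term of the error bound is then at most $e^{-(N+1)}$, which gives the following.

**Corollary 1.** *Under the same assumptions, if $N=\lfloor c_0\varepsilon^2D/L^2\rfloor\ge1$, then*
$$\mathrm{Err}(\mathcal I^C)\le C\exp(-c\,\varepsilon^2D/\log^2D).$$
*If instead $N$ is fixed and $\varepsilon=L^2/\sqrt D$, then $\mathrm{Err}(\mathcal I^C)=O\{(\log^2D/D)^{(N+1)/2}\}$ as $D\to\infty$.*

Thus $N=3$ already gives an error $o(D^{-3/2})$, while the critical value is altered only with probability $L^2/\sqrt D$.

To test $H_{0d}:\zeta_d=b_d$ for all $d$, reject $H_{0d}$ when $b_d\notin\mathcal I^C_d$. As $\zeta$ is random, we allow $b$ to depend on it. A true hypothesis is rejected only if the SCI fails to cover, and conversely when all hypotheses are true.

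**Corollary 2.** *In the setting of Proposition 4, the probability of rejecting some true $H_{0d}$ is at most $\alpha+\mathrm{Err}(\mathcal I^C)$, whichever hypotheses are true. If $b=\zeta$, it is within $\mathrm{Err}(\mathcal I^C)$ of $\alpha$.*

*Remark 1.* The number of terms in (3) grows like $N!\,k^N$, so only small $N$ is practical. All probabilities and derivatives are treated as computed exactly. Monte Carlo and quadrature errors are not included in our bounds.

## 4 Theoretical Reliability Study

### 4.1 Optimality of the exponent

A lower bound needs some restriction on the intervals. Reporting the whole space with probability $1-\alpha$, and a single point otherwise, has exact coverage. We restrict only the upper limits.

**Proposition 5.** *Let $y_d\mid\zeta_d\sim\mathrm{Bin}(2,\zeta_d)$ and $\mathrm{logit}\,\zeta_d\sim N(\beta,\delta^2)$, with $\Theta=[\beta_-,\beta_+]\times[\delta_-,\delta_+]$ and $\delta_->0$. Fix $a>0$. For all large $D$, the following holds for every randomized SCI $\mathcal I$ with upper limits $\bar\zeta_d$.*

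*(a) If always $\max_{s\in\Theta}\{1-F_{d,s}(\bar\zeta_d\mid y_d)\}\ge a/D$ for all $d$, then $\mathrm{Err}(\mathcal I)\ge\exp(-CD/L^2)$.*

*(b) If always $\mathrm{logit}\,\bar\zeta_d\le a\sqrt L$ for all $d$, then $\mathrm{Err}(\mathcal I)\ge\exp(-CD)$.*

This is the logit model of Section 2.2 with one class. The three values of $y_d$ have probabilities bounded below, so every area is regular for large $D$. With the probability root, each critical value is $\gamma_i^{1/|A|}$ or $\gamma_0^{1/|B|}$, so each tail has conditional probability at least $c/D$ under $s$. Hence $\mathcal I^C$ belongs to class (a) for small $a$. By Corollary 1 with $\varepsilon=1$, the best coverage error in that class lies between
$$\exp(-CD/\log^2D)\quad\text{and}\quad\exp(-cD/\log^2D)$$
for large $D$.

### 4.2 Width

Write $\mathrm{len}$ for length. With high probability, a competitor that is noticeably shorter than $\mathcal I^C$ in more than a vanishing fraction of areas fails to cover.

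**Proposition 6.** *In the setting of Propositions 1 and 4, let $\mathcal I^C$ use the probability root. For every randomized SCI $\mathcal I'$ and every $\theta\in\Theta$,*
$$P_\theta\Big[\zeta\in\mathcal I',\ \ \#\Big\{d:\mathrm{len}\,\mathcal I^C_d>\Big(1+\frac{C\log L}{\sqrt L}\Big)\mathrm{len}\,\mathcal I'_d\Big\}>\frac D{\sqrt L}\Big]\le Ce^{-\sqrt L}.$$

## 5 Conclusions

Under analytic and identifiable mixed models, simultaneous coverage can be calibrated to within $C\exp(-cD/\log^2D)$, even for discrete data and bounded area sizes. The order of the exponent is sharp in the class of Proposition 5(a). That lower bound uses parameters near the boundary of $\Theta$, and we do not know the best rate on interior subsets.

Our constants are not explicit, and we have not studied finite-sample performance numerically. We leave open whether a nonrandomized or polynomial-time procedure attains the same exponent.

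## A Appendix

### A.1 Regularity conditions

The pair $(y_d,\zeta_d)$ has a positive density $p_{d,\theta}$ with respect to the product of a $\sigma$-finite measure and Lebesgue measure on an open interval. Let $f_{d,\theta}$ be the marginal density of $y_d$, and let $H_d^2(\theta,\theta')=\int(f_{d,\theta}^{1/2}-f_{d,\theta'}^{1/2})^2$. Conditional laws are given by Bayes' formula. For some $K\ge1$ we assume the following.

1. For all $d$ and $s\in\Theta$ there are measurable functions $W_{d,s}$ and $\ell_{d,s}(z)$ of $(y_d,\zeta_d)$, with $\ell_{d,s}$ holomorphic on $\{z\in\mathbb C^k:|z|<1/K\}$, such that
$$\ell_{d,s}(0)=0,\qquad|\ell_{d,s}(z)|\le W_{d,s},\qquad E_se^{W_{d,s}}\le K,$$
and $p_{d,s+z}=p_{d,s}\exp\ell_{d,s}(z)$ whenever $s+z\in\Theta$ and $|z|<1/K$.

2. The diameter of $\Theta$ is at most $Ke^{\sqrt D}$. For $\mathcal D\in\{A,B\}$ and all $\theta,\theta'\in\Theta$,
$$\sum_{d\in\mathcal D}H^2_d(\theta,\theta')\ge K^{-1}D\min(|\theta-\theta'|^2,1).$$

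We drop subscripts where possible. The Schwarz lemma gives $|\ell(z)|\le K|z|W$. The holomorphic function $E_se^{\ell(z)}$ equals one on an open subset of $\mathbb R^k$. Hence, for complex $|z|<1/K$,
$$|e^{\ell(z)}-1|\le K|z|We^{K|z|W},\qquad E_se^{\ell(z)}=1.\tag{4}$$
It follows that
$$E_s|e^{\ell(z)}|^2=1+E_s|e^{\ell(z)}-1|^2\le1+C|z|^2,\qquad|z|\le1/(4K).\tag{5}$$
Let $\Omega_\theta$ be the event that all areas are $\theta$-regular. By Markov's inequality, $P_\theta(\Omega_\theta^c)\le K/D$.

### A.2 Two lemmas

The first lemma shows that the probability of any product event varies with the parameter on the scale $1/L$. General events can vary on the much finer scale $D^{-1/2}$.

**Lemma 1.** *Fix $s\in\Theta$ and $\mathcal D\subset[D]$. For $d\in\mathcal D$, let $Q_d$ be the law of $(y_d,\zeta_d)$ under $s$, or its conditional law given an $s$-regular $y_d$. For events $E_d$ put $Q_{d,z}(E_d)=\int_{E_d}e^{\ell(z)}dQ_d\big/\int e^{\ell(z)}dQ_d$. On $|z|<c/L$ these functions are holomorphic, and*
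$$|Q_{d,z}(E_d)-Q_d(E_d)|\le CL|z|\{Q_d(E_d)+1/D\},\tag{6}$$
$$\Big|\prod_{d\in\mathcal D}Q_{d,z}(E_d)-\prod_{d\in\mathcal D}Q_d(E_d)\Big|\le CL|z|.\tag{7}$$

*Proof.* In both cases $\int e^WdQ_d\le KD^{k+4}$. Take $c$ so small that $K|z|\le1/4$. By (4), $|e^\ell-1|\le CL|z|$ where $W\le2(k+5)L$. Elsewhere $|e^\ell-1|\le C|z|e^{W/2}\le C|z|e^WD^{-k-5}$. Thus
$$\int_{E_d}|e^\ell-1|\,dQ_d\le CL|z|\{Q_d(E_d)+1/D\}.$$
Applied to the whole space, this shows that the denominator is $1+O(L|z|)$, and so within $1/2$ of one for small $c$. Holomorphy and (6) follow.

Let $\xi_d=1-Q_d(E_d)$ and $\xi=\sum_d\xi_d$. Let $\kappa=CL|z|$ be the factor in (6), and decrease $c$ so that $\kappa\le1/2$. By (6) for the complements, the $d$th factors of the two products differ by at most $\kappa(\xi_d+1/D)$. Both have modulus at most $\exp(-\xi_d/2+1/D)$. Replacing one factor at a time bounds the left side of (7) by $\kappa(\xi+1)e^{1-(\xi-1)/2}\le C\kappa$. ∎

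The second lemma is a large deviation bound of the type in Ibragimov and Has'minskii (1981).

**Lemma 2.** *Let $\check\theta$ be the maximum likelihood estimator from the areas in $\mathcal D=A$ or $\mathcal D=[D]$, possibly rounded to $\mathcal G$. Then $P_\theta(|\check\theta-\theta|>x)\le Ce^{-cDx^2}$ for $0\le x\le1$.*

*Proof.* Rounding and bounded $D$ affect only the constants. For $s\in\mathcal G$ let
$$Z_s(z)=\prod_{d\in\mathcal D}E_s(e^{\ell_{d,s}(z)}\mid y_d),\qquad Z_s^*=\sup_{|z|\le D^{-1/2}}|Z_s(z)|.$$
By (5), $E_s|Z_s(z)|^2\le C$ for $|z|\le2D^{-1/2}$. Cauchy's formula on that polydisc gives $E_sZ_s^{*2}\le C$.

Let $X_s$ be the likelihood ratio of $s$ to $\theta$. If the maximizer is within $D^{-1/2}$ of $s$, then $X_sZ_s^*\ge1$. By Markov's and Hölder's inequalities, this has probability at most
$$E_\theta(X_sZ_s^*)^{2/3}\le(E_\theta X_s^{1/2})^{2/3}(E_sZ_s^{*2})^{1/3}\le C\exp\Big\{-\frac D{3K}\min(|s-\theta|^2,1)\Big\},$$
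where we used $E_\theta X_s^{1/2}=\prod_d(1-H_d^2/2)$.

Now sum over grid points with $|s-\theta|>x-D^{-1/2}$. At most $(2j+3)^k$ grid points lie within $(j+1)D^{-1/2}$ of $\theta$, so those with $|s-\theta|\le1$ contribute at most $Ce^{-cDx^2}$. The rest contribute at most $C(K\sqrt De^{\sqrt D}+1)^ke^{-D/(3K)}\le Ce^{-cD}$. ∎

### A.3 Proof of Proposition 1

*Assumption 1.* It suffices to show that $|\ell(z)|\le C|z|X$ on a fixed polydisc, where $E_se^{cX}\le C$. One then takes $K$ large and $W=CX/K$. In the area-level models the law of $y_d$ given $\zeta_d$ is free of $\theta$. The gamma density gives $X=1+\zeta_d+|\log\zeta_d|$, and the lognormal density gives $X=1+\log^2\zeta_d$.

In the logit model write $\mathrm{logit}\,\zeta_d=g(\eta,\beta_1)$. Let $\eta$ be the solution of this equation at the base point $s$, and put $G(a,b)=g(\eta+a,\beta_1+b)-g(\eta,\beta_1)$. A small complex shift $h$ of a real logit multiplies both the probability and its complement by $1+O(|h|)$, uniformly. The same holds for weighted averages. So $G$ is holomorphic and bounded on a fixed polydisc, uniformly in $\eta$.

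The class probabilities $p_l$ have bounded ratios, and so do their complements. Therefore
$$\partial_aG(0,0)=\frac{\sum_l\pi_{dl}p_l(1-p_l)}{\zeta_d(1-\zeta_d)}\ge c.$$
By Cauchy's estimates, $a\mapsto a-G(a,b)/\partial_aG(0,0)$ is a contraction of a fixed small disc when $|b|<c$. Its fixed point $a(b)$ is holomorphic, real for real $b$, and $O(|b|)$.

Let $b$ be the increment of $\beta_1$ determined by $z$, so that $|b|\le|z|/\sqrt{\bar n}$. Changing variables from $\eta$ to $\zeta_d$ expresses $\ell(z)$ as a sum of three terms. The change in the normal log density, now evaluated at $\eta+a(b)$, is $O\{|z|(1+\eta^2)\}$. The Jacobian term $-\log\{\partial_aG(a(b),b)/\partial_aG(0,0)\}$ is $O(|z|)$. With $h_j=a(b)+w_{dj}^tb$ and success probabilities $p_{dj}$ under $s$, the third term is
$$\sum_j\big[y_{dj}h_j-\log\{1+p_{dj}(e^{h_j}-1)\}\big]=\sum_j(y_{dj}-p_{dj})h_j+O(n_d|b|^2).$$
We may thus take $X=1+\eta^2+\bar n^{-1/2}|\sum_j(y_{dj}-p_{dj})(1,w_{dj}^t)|$. Hoeffding's inequality, conditionally on $\eta$, gives the exponential moment.

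*Assumption 2.* The diameter bound is immediate. For any statistic $T(y_d)$, the Cauchy–Schwarz inequality gives
$$(E_\theta T-E_{\theta'}T)^2\le2H_d^2(\theta,\theta')(E_\theta T^2+E_{\theta'}T^2).\tag{8}$$
Let $d$ be informative and $\vartheta=x_d^t\beta$. We claim that
$$H_d^2\ge c\{|x_d^t(\beta-\beta')|^2+|\delta-\delta'|^2\}.\tag{9}$$

In the Poisson models, $y_d/\nu_d$ and $y_d(y_d-1)/\nu_d^2$ have bounded second moments and means $E\zeta_d$ and $E\zeta_d^2$. The pair $(\log E\zeta_d,\ \log E\zeta_d^2-2\log E\zeta_d)$ equals $(\vartheta,\log(1+1/\delta))$ or $(\vartheta+\delta^2/2,\delta^2)$. Both maps have Lipschitz inverses on compact sets, so (8) gives (9).

In the logit model, two units of class 1 give bounded statistics with means $Ep$ and $Ep^2$, where $p=\mathrm{logit}^{-1}\eta_d$. Let $f$ be a difference of two distinct normal densities, or a nonzero directional derivative of one in $(\vartheta,\delta)$. Then $\int f=0$ and $f$ has at most two zeros. Some polynomial in $p$ of degree at most two has the sign of $f$ almost everywhere, so $\int fp$ and $\int fp^2$ cannot both vanish. Hence $(\vartheta,\delta)\mapsto(Ep,Ep^2)$ is injective with nonsingular Jacobian. Its inverse is Lipschitz on compact sets, and (9) follows.

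For $\beta_1$, form $n'\ge c_*\bar n$ disjoint pairs $(y,y')$ from classes $l\ne1$ and $1$, and let
$$T=n'^{-1/2}\sum\{y(1-y')-e^{w_l^t\beta_1}(1-y)y'\},\qquad t=\sqrt{n'}\,|w_l^t(\beta_1-\beta_1')|.$$
Conditioning on $\eta_d$ shows that $E_\theta T=0$, that $|E_{\theta'}T|\ge ct$, and that both second moments are at most $C(1+t^2)$. Since the $w_l$ span, (8) gives $H_d^2\ge c\min(\bar n|\beta_1-\beta_1'|^2,1)$.

Finally sum these bounds over the informative areas of $A$ or $B$. There are at least $cD$ of them, because the $x_d$ are bounded. ∎

### A.4 Proof of Proposition 2

Here $\ell(z)=-\log\{\cosh(z/2)-\tanh(u/2)\sinh(z/2)\}$ with $u=\mathrm{logit}\,\zeta_d-\beta$. This is bounded for small $z$, so Assumption 1 holds.

Put $\kappa=e^{\beta/2}$ and $\tau=\kappa/(1+\kappa)$. Then $1-\zeta_d$ has the law of $(1+\kappa^2X^2)^{-1}$ with $X$ standard Cauchy. The identity $E(a+\kappa^2X^2)^{-1}=(a+\kappa\sqrt a)^{-1}$ and its derivative at $a=1$ give $E\zeta_d=\tau$ and $E\zeta_d(1-\zeta_d)=\tau(1-\tau)/2$. Thus $y_d\sim\mathrm{Bernoulli}(\tau)$ with $\mathrm{logit}\,\tau=\beta/2$, which yields Assumption 2 and concavity. Furthermore,
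$$\tilde\zeta_d=(\tau+y_d)/2,\qquad g_{1d}=\tau(1-\tau)/4,$$
and $\hat\tau$ is the sample mean projected onto $[1/5,2/5]$.

Let $\chi(t)=(2-t)/\sqrt{t(1-t)}$. Since $|2\zeta_d-\hat\tau-y_d|\le2-\hat\tau$,
$$0\le\chi(\hat\tau)-S\le C\min\{1-\zeta_d:y_d=0\}.$$
For small $x$ we have $P(y_d=0,\,1-\zeta_d<x)\ge cx^{3/2}$. The minimum is therefore $O_P(D^{-2/3})$, uniformly over $\Theta$. Also $\chi'(t)=(3t-2)/[2\{t(1-t)\}^{3/2}]\neq0$ on $[1/5,2/5]$.

So along every parameter sequence $\tau_D\to\tau$, the variable $\sqrt D\{S-\chi(\tau_D)\}$ converges to $N(0,\omega^2)$, with $\omega=|\chi'(\tau)|\sqrt{\tau(1-\tau)}$. Consequently $\mathcal T_\beta$ and $\mathcal T_{\hat\beta}$ are uniformly within $o_P(1)$ of normal distribution functions with variance $\omega^2/D$ and means $\chi(\tau)$ and $\chi(\hat\tau)$. As $\sqrt D\{\chi(\hat\tau)-\chi(\tau)\}/\omega$ is asymptotically standard normal, the stated limit follows. Finally,
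$$q^*=\chi(\hat\tau)+\{\omega\Phi^{-1}(1-\alpha)+o_P(1)\}/\sqrt D,$$
which exceeds $\chi(\hat\tau)\ge S$ with probability tending to one. ∎

### A.5 Proof of Proposition 3

Fix $y\in\Omega_\theta$ and $w\in[0,1]$. Then $\{S\le w\}$ is a product event in $\zeta$, and its conditional probability under the parameter value $\hat\theta$ is $w^D$. By (7) with base point $\theta$,
$$\sup_{w\in[0,1]}|P_\theta(S\le w\mid y)-w^D|\le C\min(1,L|\hat\theta-\theta|).\tag{10}$$
The bound is trivial when $|\hat\theta-\theta|\ge c/L$. By Lemma 2, its right side has expectation at most $CL/\sqrt D$. Hence $|\mathcal T_\theta(w)-w^D|\le CL/\sqrt D$ for all $\theta\in\Theta$, which proves the first claim. It also gives $|q^{*D}-(1-\alpha)|\le CL/\sqrt D$. Taking $w=q^*$ in (10) proves the second. ∎

### A.6 Proof of Proposition 4

Taking $c_0$ small forces both $D$ and $m$ to be large, and gives $Nm\ge D/4$. In Steps 1–5 we fix $y_A$ with $A_s\neq\emptyset$. All constants are uniform in $y_A$. The critical values exist because the roots have continuous conditional distributions.

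*Step 1: the blocks.* We have $\sigma_d=E_s\{\nabla\ell(0)\mid y_d\}$ and $|\nabla\ell(0)|\le KW$. Jensen's inequality gives $E_se^{|\sigma_d|/K}\le K$. Since $P_s(\mathcal E_d)\ge\gamma_0$, (4) shows that
$$\mu_d(z)=E_s(\sigma_de^{\ell(z)}1_{\mathcal E_d})\big/E_s(e^{\ell(z)}1_{\mathcal E_d})$$
is holomorphic and bounded on a fixed polydisc. For $z$ in this polydisc with $s+z\in\Theta$, the Cauchy–Schwarz inequality gives
$$E_{s+z}\big(e^{|\sigma_d|/(2K)}\mid\mathcal E_d\big)\le C.\tag{11}$$

Let $\Sigma_d=E_s\sigma_d\sigma_d^t$ and $\xi_d=1-P_s(\mathcal E_d)$. The matrix $J_d$ is the covariance of $\sigma_d$ and $\nabla\ell(0)$ given $\mathcal E_d$, and their unconditional covariance is $\Sigma_d$. By Cauchy–Schwarz, $J_d=\Sigma_d+O(\xi_d^{1/2})$. Since $\sum_{d\in B}\xi_d\le-\log\gamma_0$, the averages of $J_d$ and $\Sigma_d$ over $B$ differ by $O(D^{-1/2})$.

Next,
$$H_d^2(s+z,s)\le E_s\{E_s(e^{\ell(z)}\mid y_d)-1\}^2=z^t\Sigma_dz+O(|z|^3).$$
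Because $s$ is interior, we may let $z\to0$ in any direction in Assumption 2. This shows that the average of the $\Sigma_d$ has smallest eigenvalue at least $c$. So the average $\bar J$ of the $J_d$ has a bounded inverse.

The Steinitz lemma (Grinberg and Sevast'yanov, 1980) states that vectors of norm at most one in an $n$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $n$. Apply it to the bounded matrices $J_d-\bar J$, and let $B_1,\dots,B_N$ be consecutive runs of length $m$. This choice depends on the data only through $s$. Then $\bar J_j=\bar J+O(1/m)$ has a bounded inverse, and on a fixed polydisc
$$v_j(z)=z+O(|z|^2).\tag{12}$$

*Step 2: the division operators.* Let $r=c_1/L$, and let $\|\cdot\|$ be the supremum norm on $\{|z|<r\}$. By (7), for small $c_1$ we have $|h_B|\ge\gamma_0/2$, $|h_+-h_-|\ge\Delta$ and $|h_i|\le2$ there. So $\varphi$ is holomorphic, $\varphi(0)=0$, and $\|\varphi\|\le C_1$ for some $C_1\ge1$.

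The Schwarz lemma gives $\|g^{[i]}\|\le2\|g\|/r$. Hence $M_j=\mathrm{Id}+O(r)$ by (12). For small $c_1$, the absolute column sums of $M_j^{-1}$ are at most two, and $|v_j(z)|\le2|z|$. With $b=4k/r$, a constant multiple of $L$, we obtain
$$\sum_{l=1}^k\|\Gamma_{jl}g\|\le b\|g\|.\tag{13}$$
All functions involved have real Taylor coefficients, so $\hat\varphi$ is well defined and real.

*Step 3: the coverage identity.* Put $t=\varepsilon/(4C_1b)$, a constant multiple of $\varepsilon/L$ with $t<r$. Suppose that $z=\theta-s$ satisfies $|z|\le t/8$. Let $\tilde E$ denote expectation under $\theta$ given $y_A$ and $\bigcap_{d\in B}\mathcal E_d$. Given $y_A$, the $\zeta_d$ with $d\in A$ are independent of the areas in $B$ and of $\iota$. Therefore
$$P_\theta(\zeta\in\mathcal I^C\mid y_A)=h_B\big\{(1-\varepsilon)h_0+\tfrac\varepsilon2(h_++h_-)+(h_+-h_-)\tilde E\bar\varphi\big\},$$
with all functions evaluated at $z$. By (1),
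$$|P_\theta(\zeta\in\mathcal I^C\mid y_A)-(1-\alpha)|\le|\tilde E\hat\varphi-\varphi(z)|+\tilde E|\hat\varphi-\bar\varphi|.\tag{14}$$

*Step 4: the bias.* The conditioning event is a product event, so the areas in $B$ remain independent under $\tilde E$. The $V_j$ are thus independent with means $v_j(z)$, and $\tilde E\hat\varphi$ is (3) with $V_j$ replaced by $v_j(z)$.

Apply (2) successively with $j=\pi(1),\dots,\pi(N)$. This shows that $\varphi(z)-\tilde E\hat\varphi$ is the average over $\pi$ of
$$\sum_{l_1,\dots,l_N}\{g_{\pi,l}(z)-g_{\pi,l}(0)\}\prod_{i=1}^Nv_{\pi(i)l_i}(z),\qquad g_{\pi,l}=\Gamma_{\pi(N)l_N}\cdots\Gamma_{\pi(1)l_1}\varphi .$$
The Schwarz lemma gives $|g(z)-g(0)|\le2\|g\||z|/r$. Together with (13), this yields
$$|\tilde E\hat\varphi-\varphi(z)|\le C_1(2b|z|)^{N+1}.\tag{15}$$

*Step 5: the projection.* Let $\bar V=N^{-1}\sum_j|V_j|$. By Maclaurin's inequality, the average over $\pi$ of $\prod_{i\le n}|V_{\pi(i)}|$ is at most $\bar V^n$. So (13) gives
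$$|\hat\varphi|\le C_1\sum_{n=1}^N(b\bar V)^n.$$
If $\bar V\le t$, this is at most $\varepsilon/3$, and then $\bar\varphi=\hat\varphi$. In every case it is at most $C_1Ne^{Nb\bar V}$.

By (11), each coordinate $Y$ of $V_j-v_j(z)$ is an average of $m$ independent centred variables with uniformly bounded exponential moments. Hence $\tilde Ee^{uY}\le e^{Cu^2/m}$ for $|u|\le cm$. Sum over the $2k$ signed coordinates, take $u=\lambda/N$, and multiply over the blocks. This gives
$$\tilde Ee^{\lambda\bar V}\le(2k)^N\exp(2\lambda|z|+C_2\lambda^2/D),\qquad0\le\lambda\le cD.$$
Choose $\lambda=c_2Dt$, with $c_2\le1/(4C_2)$ small enough for this range. For small $c_0$, the condition $N\le c_0\varepsilon^2D/L^2$ implies $Nb\le\lambda/4$ and $N(2k)^N\le e^{\lambda t/8}$. Thus
$$\tilde E|\hat\varphi-\bar\varphi|\le C_1Ne^{-3\lambda t/4}\,\tilde Ee^{\lambda\bar V}\le C_1N(2k)^Ne^{-\lambda t/4}\le C_1e^{-c\varepsilon^2D/L^2}.\tag{16}$$

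*Step 6: averaging over $y_A$.* Lemma 2 gives $P_\theta(|z|>t/8)\le Ce^{-c\varepsilon^2D/L^2}$. Integrating its tail bound gives
$$E_\theta\big\{(2b|z|)^{N+1}1_{|z|\le1}\big\}\le(CNL^2/D)^{(N+1)/2}.$$
For a fixed grid point $s'$ with $|s'-\theta|<r$, Cauchy–Schwarz, (5) and Markov's inequality give
$$P_\theta(d\text{ is not }s'\text{-regular})\le CD^{-k/2-2}.$$
There are at most $CD^{k/2}$ such points. By independence of the areas,
$$P_\theta(|z|<r,\ A_s=\emptyset)\le CD^{k/2}(C/D^2)^{|A|}\le Ce^{-cD}.$$
Combining these bounds with (14)–(16) proves the bound on $\mathrm{Err}(\mathcal I^C)$.

The same union bound gives $P_\theta(|z|<r,\ A_s\ne A)\le C/D$, and Lemma 2 gives $P_\theta(|z|\ge r)\le C/D$. This proves the second claim.

For the third, suppose that $A_s=A$ and $\iota=0$. With the probability root, the reported box then has conditional probability $\gamma_0^2=1-\alpha$ under $s$, given $y$. On $\Omega_\theta$, (7) shows that its conditional probability under $\theta$ differs from this by at most $C\min(1,L|s-\theta|)$. Lemma 2 completes the proof. ∎

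### A.7 Proof of Proposition 5

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $g$ be holomorphic on an open disc or rectangle, with $|g|\le M$ throughout and $|g|\le\epsilon\le M$ on a slit. Then $|g(z)|\le\epsilon^\omega M^{1-\omega}$, where $\omega>0$ is the harmonic measure of the slit at $z$. The procedure is a fixed randomized function of $y$, so its coverage is also defined outside $\Theta$. Write $\eta_d=\mathrm{logit}\,\zeta_d$.

(a) Let $x$ be the largest conditional $(1-a/D)$-quantile of $\eta_d$ given $y_d=2$ over $\Theta$, attained at $s$. Coverage fails whenever some area has $y_d=2$ and $\eta_d>x$. Since $P_s(\eta_d>u\mid y_d=2)\ge ce^{-Cu^2}$ for $u\ge1$, we have $x-\beta_+\ge c\sqrt L$ for large $D$.

Let $\delta_1=\delta_++h/L$ with $1\le h\le L$. On $\eta\ge x$, the ratio of the $N(\beta_+,\delta_1^2)$ density to the normal density under $s$ is at least
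$$\frac{\delta_-}{\delta_1}\exp\Big\{\frac{(\eta-\beta_+)^2}2\big(\delta_+^{-2}-\delta_1^{-2}\big)\Big\}\ge ce^{ch},$$
with $c$ independent of $h$. As $P_s(y_d=2)\ge c$, it follows that $P_{(\beta_+,\delta_1)}(y_d=2,\eta_d>x)\ge ce^{ch}/D$. By independence, the coverage at $(\beta_+,\delta_1)$ is at most $\exp(-ce^{ch})$. Fix $h$ so that this is at most $(1-\alpha)/2$.

Let $g(z)$ be the coverage at $(\beta_+,\delta_++z)$ minus $1-\alpha$. Write it as an expectation under $(\beta_+,\delta_+)$, using the normal likelihood ratio. By (5) and Cauchy–Schwarz, $g$ is holomorphic on $|z|<2h/L$ and
$$|g(z)|\le1+e^{CD|z|^2}\le e^{CD/L^2}.$$
On the slit $(-2h/L,0]$ we have $|g|\le\mathrm{Err}(\mathcal I)$, whereas $|g(h/L)|\ge(1-\alpha)/2$. By scaling, the harmonic measure of the slit at $h/L$ is an absolute constant. The two-constants theorem gives (a).

(b) Fix $\delta_1>\max(a,\delta_+)$. Under $(\beta_+,\delta_1)$ we have $P(\eta_d>a\sqrt L)\ge D^{-3/4}$ for large $D$, so the coverage tends to zero. For complex $\delta$ in a fixed thin rectangle around $[\delta_-,\delta_1]$, the $N(\beta_+,\delta^2)$ density is holomorphic in $\delta$ and has a fixed integrable majorant. The coverage is therefore holomorphic there and bounded by $e^{CD}$. Apply the theorem with the slit $[\delta_-,\delta_+]$ at the point $\delta_1$. ∎

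### A.8 Proof of Proposition 6

We may assume that $D$ is large. Let $\mathcal O_d(u)$ be the conditional interval under $\theta$ with probability $u$ in each tail. Put $u_1=L/D$ and $u_2=1/(LD)$. We first show that, for every $y_d$,
$$\mathrm{len}\,\mathcal O_d(u_2)\le(1+C\log L/\sqrt L)\,\mathrm{len}\,\mathcal O_d(u_1).\tag{17}$$

In all three models $\zeta_d=\psi(\eta)$ with $\psi$ increasing and $|\psi''|\le\psi'$, where $\eta=\log\zeta_d$ in the Poisson models. The conditional density of $\eta$ is log-concave. Let $a_0$ be its median, let $a_i$ be its upper $u_i$-quantile, and put $h=a_1-a_0$. The survival function is log-concave too, so
$$a_2-a_1\le\rho h,\qquad\rho=\frac{\log(u_1/u_2)}{\log\{1/(2u_1)\}}\le\frac{C\log L}L .$$

Moreover $h\le C\sqrt L$. For normal effects, the conditional density is $e^{-U}$ with $U''\ge\delta^{-2}$. With $\eta_0$ its mode, $U(\eta_0+x+v)\ge U(\eta_0+v)+x^2/(2\delta^2)$ for $x,v\ge0$. Integrating over $v$ bounds the mass beyond $\eta_0+x$ by $e^{-x^2/(2\delta^2)}$. The left tail is the same, which proves the claim in this case.

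For gamma effects, $\zeta_d$ is conditionally a multiple of a $\mathrm{Gamma}(\kappa,1)$ variable with $\kappa=\delta+y_d$. The median of that variable is at least $c\kappa$. Its upper $u_1$-quantile is at most $2\kappa+2L$, by the Chernoff bound $2^\kappa e^{-x/2}$. Hence $h\le\log(CL)$.

Since $|(\log\psi')'|\le1$, we obtain
$$\frac{\psi(a_2)-\psi(a_1)}{\psi(a_1)-\psi(a_0)}\le\frac{e^{\rho h}-1}{1-e^{-h}}\le C\rho(1+h)\le\frac{C\log L}{\sqrt L}.$$
For normal effects the lower tail is treated identically. For gamma effects the corresponding lower ratio is at most $\rho$, because $\psi=\exp$ is convex. This proves (17).

With probability at least $1-C/D$, the event $\Omega_\theta$ holds, $A_s=A$ and $|s-\theta|\le L^{-2}$. Each tail outside $\mathcal I^C_d$ then has conditional probability at least $c/D$ under $s$. By (6) with base point $\theta$, it has conditional probability at least $u_2$ under $\theta$. So $\mathcal I_d^C\subset\mathcal O_d(u_2)$ for all $d$.

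Let $\xi_d$ be the probability under $\theta$ that $\mathcal I_d'$ misses $\zeta_d$, given $y$ and all randomization. If more than $D/\sqrt L$ areas have $\xi_d>u_1$, the conditional coverage of $\mathcal I'$ is at most $e^{-\sqrt L}$. Every area with $\xi_d\le u_1$ satisfies $\mathrm{len}\,\mathcal I'_d\ge\mathrm{len}\,\mathcal O_d(u_1)$. By (17), the event in the proposition therefore has probability at most $C/D+e^{-\sqrt L}\le Ce^{-\sqrt L}$. ∎
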